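\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{The most stable particle arrays in a Bingham fluid\\ and a threshold for hexagonal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equal circular particles settling in a Bingham fluid, in anti-plane shear with zero net flux, and ask whether the arrays that need the least yield stress to stay at rest must be ordered. The smallest critical yield number of an infinite array is determined for every solid fraction $\phi$, without assuming periodicity, and the triangular lattice always attains it. However, hexagonal order is forced only from a threshold $\phi_*\approx 0.779$ on. For $\phi\gs\phi_*$, the excess of the critical yield number over its minimum controls the mean square distance of the Voronoi cells from regular hexagons. For $\phi<\phi_*$, the minimum is $(1-\phi)/2$, and it is still attained exactly after arbitrary small displacements of all the particles. The lower bounds also hold in bounded containers, up to a surface term. Finally, for flowing periodic arrays we find the least viscous dissipation in an explicit interval of yield numbers. At the lower end of this interval the triangular lattice is again the only minimizer.
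\end{abstract}

\section{Introduction}
A Bingham fluid deforms only where its stress exceeds a fixed yield stress, so it can keep heavy particles in suspension for an unlimited time. The smallest yield stress that achieves this, in units of the buoyancy stress, is the \emph{critical yield number} $Y_c$. For parallel vertical cylinders, each free to slide along its axis with its own velocity, Iglesias, Mercier and Scherzer \cite{IMS} studied $Y_c$ as an eigenvalue of the total variation. Their computations show that it is sensitive to the positions of the particles, and they close by suggesting that these positions be optimized.

Here we ask what such an optimization does to the structure of the array. \emph{If equal circular particles fill a given fraction $\phi$ of the cross-section, and are placed so that the weakest possible fluid holds them, must they form a hexagonal crystal?}

The answer changes at a sharp value $\phi_*\approx0.779$, well below the close packing fraction $0.907$, because the suspension has two ways of yielding. The particles can slide through the fluid, at a yield number $(1-\phi)/2$ that does not depend on where they are. Alternatively, fluid can rise through the pores between them, at a yield number that does. For $\phi<\phi_*$ the second mechanism can be suppressed with room to spare, and there are uncountably many optimal arrays, including random ones. For $\phi\gs\phi_*$ it determines the optimum, and an optimal array has nearly regular hexagonal cells outside a set of density zero.

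\paragraph*{Related work.}\mbox{}\\
The link between yield limits and what is now called the Cheeger problem goes back to Mosolov and Miasnikov \cite{MM}. Critical yield numbers of given anti-plane configurations are found in \cite{FIMPS} for particles with a common velocity, and in \cite{IMS} for independent ones. There are also computations for pseudo-random suspensions in plane flow \cite{KLN} and for a particle in three dimensions \cite{IMCF}. We know of no earlier result that identifies an optimal array.

The triangular lattice is known to be optimal in the moment theorem of L.~Fejes T\'oth \cite{FT}, for a Wasserstein interaction \cite{BPT} and, recently, for the Coulomb energy \cite{MS}. These quantities are averages over the array, whereas $Y_c$ is decided by the weakest of all subsets of the suspension. Closer to our problem are the honeycomb theorems for Cheeger clusters \cite{BFVV,BF}, in which the Cheeger constants of the cells of a partition are minimized. We have to maximize the Cheeger constant of a single perforated set. The corresponding problem of placing holes for the Laplacian is studied in \cite{BSV}.

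Several of our tools are classical. Lemma \ref{lem:polygon} is a quantitative form of a case of the moment theorem, and its combination with Euler's formula follows \cite{FT,Gru,BPT}; see \cite{GFT} for earlier stability results. The use of parallel sets is modelled on the inner Cheeger formula \cite{KL,LNS}. Pores bounded by circular arcs in regular arrays of cylinders already appear in Princen's work on capillary rise \cite{Pri}, and the radial stress of Section \ref{sec:disorder} is that of Happel's cell model \cite{Hap}.

\paragraph*{Structure of the paper.}\mbox{}\\
Section \ref{sec:model} describes the model, and defines the threshold $\phi_*$ and the optimal value $y(\phi)$.\\
In Section \ref{sec:lower} we bound the critical yield number of every array from below, with a remainder that measures its distance from hexagonal order.\\
In Section \ref{sec:optimal} we show that the bound is attained: among periodic arrays only by the triangular lattice if $\phi\gs\phi_*$, and by all small perturbations of that lattice if $\phi<\phi_*$.\\
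Section \ref{sec:flow} applies these results to suspensions that do flow.

\section{The model}\label{sec:model}
We use the nondimensional model of \cite[Section 2]{IMS}, with the particle radius as the unit of length. We write $B_r(x)$ for open discs, $B_r=B_r(0)$, and $\TV$ and $\per$ for total variation and perimeter. The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}
An \emph{array} is a set $X\subset\R^2$ whose points have mutual distances greater than $2$. Its particles are the discs $B_1(x)$, $x\in X$, and their union is $\Omega_s$. A \emph{container} for $X$ is a bounded, simply connected Lipschitz domain $\Omega$ which contains at least one particle and satisfies $\partial\Omega\cap\overline{\Omega_s}=\emptyset$.
\end{definition}

At yield number $Y$, the vertical velocity in a container minimizes
\begin{equation}\label{eq:GY}
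\frac12\int_\Omega|\nabla\omega|^2+Y\int_\Omega|\nabla\omega|-\int_{\Omega\cap\Omega_s}\omega
\end{equation}
among the functions in $H^1_0(\Omega)$ that are constant on each particle and have zero integral. The velocity vanishes precisely when $Y$ is at least the critical yield number, which we take in the relaxed form of \cite[Section 3]{IMS}. Call a nonzero $v\in\BV(\R^2)$ \emph{admissible} if it has compact support and zero integral, and is constant on each particle. Then
\begin{equation}\label{eq:Yc}
Y_c(\Omega,X):=\sup\left\{\frac{\int_{\Omega_s}v}{\TV(v)}\ \middle|\ v\text{ admissible},\ v=0\text{ outside }\Omega\right\}.
\end{equation}

\subsection{Infinite arrays and hexagonal order}
Let $H_\phi$ be a regular hexagon of area $\pi/\phi$ centred at the origin. With $d_{\mathcal H}$ the Hausdorff distance, we set for $V\subset\R^2$
\[
\delta_\phi(V):=\min\Big\{1,\ \min_{Q\in SO(2)}d_{\mathcal H}(V,QH_\phi)\Big\}.
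\]
The next notations make sense for any bounded Lipschitz domain $\Omega$, and also when particles are allowed to touch. Let $X_\Omega:=\{x\in X\mid\overline{B_1(x)}\subset\Omega\}$, let $N$ be its cardinality, and let $V_x$ be the Voronoi cell of $x$ in $X$. We put
\[
\phi_\Omega:=\frac{\pi N}{|\Omega|},\qquad
\eta_\Omega:=\frac{\per(\Omega)}{|\Omega|},\qquad
\Delta(\Omega,X):=\frac1N\sum_{x\in X_\Omega}\delta_{\phi_\Omega}(V_x-x)^2 .
\]
We say that $X$ has \emph{solid fraction} $\phi$ if $\phi_{B_L}\to\phi$ as $L\to\infty$. We then define
\[
Y_c(X):=\sup_{\Omega\text{ container}}Y_c(\Omega,X),\qquad
\Delta(X):=\limsup_{L\to\infty}\Delta(B_L,X).
\]
Thus $Y_c(X)$ is the yield number needed to hold the array however distant the walls are. Large containers $\Omega_L$ are obtained by adding to $B_L$ slight enlargements of the $O(L)$ closed particles that meet $\partial B_L$. They satisfy
\begin{equation}\label{eq:large}
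\eta_{\Omega_L}\to0,\qquad\phi_{\Omega_L}\to\phi,\qquad\limsup_{L\to\infty}\Delta(\Omega_L,X)=\Delta(X).
\end{equation}
The triangular lattice with Voronoi cell $H_\phi$ is denoted by $\Lambda_\phi$. It is an array when $\phi<\phi_{\max}:=\pi/\sqrt{12}$.

\subsection{Two ways of yielding}
When the particles slide through the fluid, the fluid moves as a single plug. Per particle, this plug has area $|H_\phi|-\pi$ and perimeter $2\pi$, and their ratio is
\[
R_0(\phi):=\frac{1-\phi}{2\phi}.
\]
When only the fluid in the pores moves, the corresponding ratio in $\Lambda_\phi$ will turn out to be the positive solution $R_1=R_1(\phi)$ of
\begin{equation}\label{eq:R1}
|H_\phi\setminus B_{1+R_1}|=2\pi R_1^2 .
\end{equation}
The factor $2$ is the number of pores per particle. To solve \eqref{eq:R1}, define $\ell(\theta)$ and $q(\theta)\gs0$ by
\[
\ell(\theta):=2\theta-\sin2\theta,\qquad
2\pi q(\theta)^2:=2\sqrt3\cos^2\theta-\pi+3\ell(\theta)\quad(0\ls\theta\ls\pi/6).
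\]
The last expression is the area of the part of a regular hexagon of inradius $\cos\theta$ that lies outside the concentric unit disc, so $q$ decreases strictly to $0$. Consequently
\[
\phi=\phi_{\max}\Big(\frac{1-q(\theta)}{\cos\theta}\Big)^2
\]
increases strictly with $\theta$, from about $0.54$ to about $1.21$. Each $\phi\in[2/3,1]$ therefore determines an angle $\theta$, which stays in a compact subset of $(0,\pi/6)$. In terms of this angle,
\begin{equation}\label{eq:param}
R_1=\frac{q}{1-q},\qquad s:=1+R_1=\frac1{1-q},\qquad\text{and $H_\phi$ has inradius }s\cos\theta .
\end{equation}
Writing the left side of \eqref{eq:R1} as $\pi+2\pi R_0-\pi s^2+3s^2\ell(\theta)$, we find
\begin{equation}\label{eq:compare}
2\pi(R_1-R_0)=3\big(s^2\ell(\theta)-\pi R_1^2\big)=3s^2\big(\ell(\theta)-\pi q(\theta)^2\big).
\end{equation}
The last bracket is strictly increasing. Its zero $\theta_*\approx0.333$ and the corresponding solid fraction $\phi_*$ are given by
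\begin{equation}\label{eq:threshold}
\ell(\theta_*)+2\sqrt3\cos^2\theta_*=\pi,\qquad
\phi_*=\frac{\sqrt\pi-\sqrt{\ell(\theta_*)}}{\sqrt\pi+\sqrt{\ell(\theta_*)}}\approx0.779 .
\end{equation}
So $R_1-R_0$ has the sign of $\phi-\phi_*$. We shall prove that the least critical yield number is
\[
y(\phi):=\begin{cases}\phi R_0(\phi)=(1-\phi)/2&\text{if }\phi\ls\phi_*,\\ \phi R_1(\phi)&\text{if }\phi\gs\phi_*.\end{cases}
\]
For orientation, $y(\phi_*)\approx0.110$ and $y(\phi_{\max})\approx0.080$, while $(1-\phi_{\max})/2\approx0.047$.

\section{Lower bounds and hexagonal order}\label{sec:lower}
\begin{thm}\label{thm:lower}
For every array $X$ and every container $\Omega$,
\begin{equation}\label{eq:lower0}
Y_c(\Omega,X)\gs\frac{1-\phi_\Omega}{2+\eta_\Omega}.
\end{equation}
If $\phi_\Omega\gs2/3$, then also
\begin{equation}\label{eq:lower1}
Y_c(\Omega,X)\gs\phi_\Omega R_1(\phi_\Omega)+c\,\Delta(\Omega,X)-C\eta_\Omega .
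\end{equation}
In particular, every array with solid fraction $\phi\in(0,\phi_{\max})$ has $Y_c(X)\gs y(\phi)$, and
\begin{equation}\label{eq:stability}
Y_c(X)\gs y(\phi)+c\,\Delta(X)\qquad\text{if }\phi\gs\phi_* .
\end{equation}
\end{thm}

The main point is that the fluid in any array contains a region which, up to a wall term, yields at least as easily as the pores of the triangular lattice. For later use, we allow particles to touch each other and to cross the wall.

\begin{prop}\label{prop:pores}
There is an absolute constant $\eta_0>0$ with the following property. Let the points of $X$ have mutual distances at least $2$, and let $\Omega$ be a bounded, simply connected Lipschitz domain with $\phi_\Omega\gs2/3$ and $\eta_\Omega\ls\eta_0$. Then there is a compact set $E\subset\Omega\setminus\overline{\Omega_s}$ of positive area such that
\[
R_1(\phi_\Omega)\,\frac{\per(E)}{|E|}\ls1-c\,\Delta(\Omega,X)+C\eta_\Omega .
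\]
\end{prop}

The set $E$ is a union of discs of radius almost $R_1$ that fit between the particles. We estimate it in two stages:
\begin{enumerate}
\item The set of possible centres of these discs has, per particle, at least the area that it has in the triangular lattice.
\item It has at most two components per particle, and this bounds the perimeter of $E$.
\end{enumerate}
Each stage uses one lemma. The first is proved in Section \ref{sec:polygon}.

\begin{lem}\label{lem:polygon}
Let $\phi\in[2/3,1]$, let $\theta$ and $s$ be as in \eqref{eq:param}, and put
\[
\mu:=\sqrt3\tan\theta\in(0,1),\qquad j(A):=|A\cap B_s|-\mu|A| .
\]
There is $\gamma\in[0,C]$ such that every convex $n$-gon $V$ with the origin in its interior satisfies
\[
j(V)\ls j(H_\phi)+\gamma(n-6)-c\,\delta_\phi(V)^2 .
\]
\end{lem}

The second is a theorem of Sz.-Nagy \cite{SzN}.

\begin{lem}\label{lem:nagy}
Let $K\subset\R^2$ be a nonempty compact set with at most $k$ connected components, and let $K_t:=\{\dist(\cdot,K)\ls t\}$. Then $t\mapsto|K_t|-\pi kt^2$ is concave on $[0,\infty)$.
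\end{lem}

As $\eps\to0$, the functions $(1-\dist(\cdot,K_t)/\eps)^+$ converge to $1_{K_t}$, and their total variation is $(|K_{t+\eps}|-|K_t|)/\eps$. Hence $\per(K_t)$ is at most the right derivative of $|K_t|$. Evaluating at $0$ the right tangent at $t$ of the concave function in Lemma \ref{lem:nagy}, we obtain
\begin{equation}\label{eq:nagy}
|K_t|-t\per(K_t)\gs|K|-\pi kt^2\qquad(t>0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The function $v=1_{\Omega\cap\Omega_s}-\phi_\Omega1_\Omega$ is admissible, with
\[
\int_{\Omega_s}v=(1-\phi_\Omega)\phi_\Omega|\Omega|,\qquad\TV(v)=(2+\eta_\Omega)\phi_\Omega|\Omega| .
\]
This proves \eqref{eq:lower0}. If $\eta_\Omega>\eta_0$, the right side of \eqref{eq:lower1} is negative for $C$ large enough. Otherwise, take $E$ from Proposition \ref{prop:pores} and test \eqref{eq:Yc} with $v=\frac{|E|}{|\Omega|}1_\Omega-1_E$. This gives
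\begin{equation}\label{eq:test}
Y_c(\Omega,X)\gs\frac{\phi_\Omega}{\per(E)/|E|+\eta_\Omega}
\gs\frac{\phi_\Omega R_1(\phi_\Omega)}{1-c\,\Delta(\Omega,X)+C\eta_\Omega}.
\end{equation}
Now \eqref{eq:lower1} follows from $1/t\gs2-t$ for $t>0$, since $\phi R_1(\phi)$ lies between two positive constants on $[2/3,1]$. The statements on infinite arrays follow from \eqref{eq:large}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pores}}
\begin{proof}
We write $\phi=\phi_\Omega$, $R=R_1(\phi)$, $s=1+R$, $H=H_\phi$, $P=\per(\Omega)$ and $\Delta=\Delta(\Omega,X)$. Note that $\phi\ls1$, $|\Omega|=N|H|$ and $P\gs2\pi$.

\textbf{Step 1. Replacing the wall by points.}
Since $\partial\Omega$ is a closed curve of length $P$, it contains a set $Z_0$ of at most $P$ points such that $\dist(\cdot,Z_0)\ls1$ on $\partial\Omega$. By comparing areas, at most $CP$ points of $X$ lie within distance $5$ of $\partial\Omega$. Let
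\[
Z:=Z_0\cup\{x\in X\mid\dist(x,\partial\Omega)\ls1\},\qquad M:=\#Z\ls CP,\qquad S:=X_\Omega\cup Z .
\]
For $x\in X_\Omega$, let $W_x$ be the Voronoi cell of $x$ in $S$. Every point of $\partial\Omega$ is strictly closer to $Z_0$ than to $x$, so $W_x$ is a convex polygon contained in $\Omega$. Let $n_x$ be its number of sides. By Euler's formula, the Voronoi diagram of $S$ has at most $3(N+M)$ edges and at most $2(N+M)$ vertices. In particular,
\begin{equation}\label{eq:euler}
\sum_{x\in X_\Omega}(n_x-6)\ls6M .
\end{equation}
Suppose that $\dist(x,\partial\Omega)>5$ and $\delta_\phi(W_x-x)<1$. The circumradius of $H$ is less than $1.4$, so $W_x\subset B_{2.4}(x)$. As $S$ and $X$ agree in $B_5(x)$, the convex sets $W_x$ and $V_x$ agree in $B_{2.5}(x)$, and hence are equal. Since $\delta_\phi\ls1$, it follows that
\begin{equation}\label{eq:cells}
\sum_{x\in X_\Omega}\delta_\phi(W_x-x)^2\gs N\Delta-CP .
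\end{equation}

\textbf{Step 2. The area of the set of centres.}
Define
\[
U:=\{p\in\overline\Omega\mid\dist(p,S)\gs s\}.
\]
This set is compact and does not meet $\partial\Omega$. In the cell $W_x$ it has area
\[
|W_x\setminus B_s(x)|=(1-\mu)|W_x|-j(W_x-x).
\]
In the remainder $\Omega':=\Omega\setminus\bigcup_{x\in X_\Omega}W_x$ the nearest point of $S$ belongs to $Z$, so
\[
|U\cap\Omega'|\gs|\Omega'|-\pi s^2M\gs(1-\mu)|\Omega'|-CP.
\]
We add these contributions and use Lemma \ref{lem:polygon}, \eqref{eq:euler} and \eqref{eq:cells} to get
\[
|U|\gs N\big((1-\mu)|H|-j(H)\big)+cN\Delta-CP .
\]
The bracket equals $|H\setminus B_s|$. By \eqref{eq:R1}, therefore,
\begin{equation}\label{eq:area}
|U|\gs2\pi R^2N+cN\Delta-CP .
\end{equation}
For $\eta_0$ small enough, this implies $|U|\gs c|\Omega|$.

\textbf{Step 3. The number of components.}
Let $p$ maximize $\dist(\cdot,S)$ on a component of $U$. Suppose that $p$ has at most two nearest points $x,x'$ in $S$. There is a unit vector $e$ with $e\cdot(p-x)\gs0$ and $e\cdot(p-x')\gs0$, and then $\dist(p+te,S)$ is strictly increasing for small $t\gs0$. These points belong to the same component of $U$, which contradicts the choice of $p$. Thus every component contains a Voronoi vertex, and $U$ has at most $2(N+M)$ components.

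\textbf{Step 4. The set $E$.}
For $0<t<R$, the parallel set $U_t$ has distance greater than $1$ from $S$. It therefore avoids $\partial\Omega$, lies in $\Omega$, and meets no closed particle. By \eqref{eq:nagy}, Step 3 and \eqref{eq:area},
\[
|U_t|-t\per(U_t)\gs|U|-2\pi R^2(N+M)\gs cN\Delta-CP .
\]
In particular $\per(U_t)$ remains bounded as $t\nearrow R$, so we can choose $E=U_t$ with $(R-t)\per(E)\ls P$. Then
\[
R\per(E)\ls|E|-cN\Delta+CP .
\]
We conclude by dividing by $|E|$, since $c|\Omega|\ls|E|\ls|\Omega|\ls CN$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:polygon}}\label{sec:polygon}
\begin{proof}
\textbf{Step 1. The best triangle with a given angle.}
Let $T$ be a triangle with apex at the origin, apex angle $2\alpha\in(0,\pi)$ and legs of lengths $p,p'$. Small triangles have $j(T)>0$. If $j(T)\gs\eps>0$, then
\begin{equation}\label{eq:legs}
\eps\ls|T\cap B_s|\ls2s\min(p,p'),\qquad\tfrac\mu2\,pp'\sin2\alpha=\mu|T|\ls\pi s^2 .
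\end{equation}
So for fixed $\alpha$ the maximum $m(\alpha)$ of $j(T)$ is attained. Let $\Sigma$ be the base of a maximizer. Translating and tilting the line through $\Sigma$ shows that $\int_\Sigma(1_{B_s}-\mu)\zeta=0$ for every affine function $\zeta$. Hence $\Sigma\cap B_s$ is a segment with the same midpoint as $\Sigma$ and $\mu$ times its length. Because $\mu<1$, it is a full chord of $B_s$, and so $T$ is isosceles.

If this chord subtends the angle $2\beta$, then $\tan\beta=\mu\tan\alpha$ and $T$ has height $s\cos\beta$. The maximizer is thus unique. Its intersection with $B_s$ consists of the triangle over the chord, of area $\mu|T|$, and two sectors of angle $\alpha-\beta$. Therefore
\[
m(\alpha)=s^2\big(\alpha-\arctan(\mu\tan\alpha)\big),\qquad
m'(\alpha)=s^2\Big(1-\frac{\mu}{\cos^2\alpha+\mu^2\sin^2\alpha}\Big).
\]
We see that $m''<0$ on $(0,\pi/2)$, and that $m$ extends continuously by $0$ to both endpoints. For $\alpha=\pi/6$ we have $\beta=\theta$, so the maximizer $T_0$ is one of the six equilateral triangles of $H_\phi$.

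Write the tangent to $m$ at $\pi/6$ as $\gamma+\gamma'\alpha$. Then $0\ls\gamma\ls C$ and $j(H_\phi)=6\gamma+\pi\gamma'$. The excess
\begin{equation}\label{eq:excess}
e(T):=\big[\gamma+\gamma'\alpha-m(\alpha)\big]+\big[m(\alpha)-j(T)\big]
\end{equation}
is a sum of two nonnegative terms, and vanishes only at $T_0$, up to rotation.

\textbf{Step 2. The excess grows quadratically.}
Near $T_0$ we use as coordinates $\alpha$, the height $d$, and the angle $\chi$ between the altitude and the bisector. Since $0<\theta<\pi/6$, the base still contains a full chord, and
\[
j(T)=s^2\alpha-2\int_d^s\sqrt{s^2-t^2}\dd t-\frac\mu2\,d^2\big(\tan(\alpha+\chi)+\tan(\alpha-\chi)\big).
\]
At $T_0$ this gives $j_{dd}<0$, $j_{\chi\chi}<0$ and $j_{d\chi}=0$. Both brackets in \eqref{eq:excess} have positive semidefinite Hessians at $T_0$. The kernel of the first is the $(d,\chi)$-plane, on which the second is definite. Hence the Hessian of $e$ at $T_0$ is positive definite.

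If $e(T)\to0$ along a sequence, then $\alpha\to\pi/6$ by strict concavity, the legs remain in a compact subset of $(0,\infty)$ by \eqref{eq:legs}, and so $T\to T_0$. The same holds if $\phi$ varies along a convergent sequence in $[2/3,1]$. With $p_0$ the circumradius of $H_\phi$, we conclude that
\begin{equation}\label{eq:quadratic}
e(T)\gs c\min\big\{1,\ |\alpha-\pi/6|^2+|p-p_0|^2+|p'-p_0|^2\big\}.
\end{equation}

\textbf{Step 3. Summation.}
Cut $V$ into $n$ triangles $T_i$ with apex at the origin. Their half-angles $\alpha_i$ add up to $\pi$, so
\[
\sigma:=\sum_ie(T_i)=n\gamma+\pi\gamma'-j(V)=j(H_\phi)+\gamma(n-6)-j(V).
\]
If $\sigma$ is below a small absolute constant, \eqref{eq:quadratic} gives $|\alpha_i-\pi/6|\ls\pi/60$ for all $i$, which forces $n=6$. It also shows that the vertices of $V$ are within $C\sqrt\sigma$ of those of a rotated copy of $H_\phi$. Thus $\delta_\phi(V)^2\ls C\sigma$. For larger $\sigma$ the same bound holds because $\delta_\phi\ls1$.
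\end{proof}

\section{Optimal arrays}\label{sec:optimal}
We now show that $y(\phi)$ is attained. For this we must exclude every other way of yielding, including the collective fall of arbitrarily large clusters.

\subsection{The triangular lattice above the threshold}
\begin{thm}\label{thm:crystal}
Let $\phi_*\ls\phi<\phi_{\max}$. Then $Y_c(\Lambda_\phi)=y(\phi)$. Every array $X$ with solid fraction $\phi$ and $Y_c(X)=y(\phi)$ has $\Delta(X)=0$. If such an array is periodic, with any number of particles per period, it is congruent to $\Lambda_\phi$.
\end{thm}

The proof reduces to a Cheeger problem on a torus with one hole. We include the square lattice, which needs no additional argument.

\begin{lem}\label{lem:torus}
Let $\Lambda$ be a triangular ($n=6$) or square ($n=4$) lattice with nearest neighbour distance $2a>2$, let $\T=\R^2/\Lambda$ and $F=\T\setminus\overline{B_1}$. Let $R>0$ and $s=1+R$ satisfy $a=s\cos\theta$ with $0<\theta<\pi/n$, and assume that
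\begin{equation}\label{eq:hyp}
b:=s^2\ell(\theta)-\pi R^2\gs0,\qquad|F|-2\pi R+\frac n2\,b=0 .
\end{equation}
Then $\int_\T|u|\ls R\,\TV(u)$ for every $u\in\BV(\T)$ that vanishes on $B_1$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:crystal}]
By \eqref{eq:param} and \eqref{eq:compare}, Lemma \ref{lem:torus} applies to $\Lambda_\phi$ with $R=R_1(\phi)$. Let $v$ be admissible, and consider on $\T$ the function $w=\sum_{x\in\Lambda_\phi}v(\cdot+x)$. It has zero integral, and its total variation on $\T$ is at most $\TV(v)$. On $B_1$ it equals the constant $\kappa=\frac1\pi\int_{\Omega_s}v$. The lemma, applied to $u=\kappa-w$, gives
\[
\int_{\Omega_s}v=\phi\,\kappa|\T|=\phi\int_\T u\ls\phi R_1(\phi)\,\TV(v).
\]
So $Y_c(\Lambda_\phi)\ls y(\phi)$. Equality, and the vanishing of $\Delta$ for every optimal array, follow from \eqref{eq:stability}.

For a periodic array, $\Delta(X)$ is the mean of $\delta_\phi(V_x-x)^2$ over one period. If it vanishes, each Voronoi cell is a copy of $H_\phi$ centred at its particle. Voronoi cells meet edge to edge, so they form the regular honeycomb.
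\end{proof}

\subsubsection{Proof of Lemma \ref{lem:torus}}
\begin{proof}
By the coarea and layer cake formulas, it is enough to prove that
\[
J(E):=|E|-R\per(E)\ls0\qquad\text{for all }E\subset F,
\]
where the perimeter is taken in $\T$.

\textbf{Step 1. Necks and pores.}
For nearest neighbours $x,x'\in\Lambda$, let $z,z'$ be the two points at distance $s$ from both. The rhombus $xzx'z'$ has angles $2\theta$ at $x,x'$ and $\pi-2\theta$ at $z,z'$. Its half-diagonals are $a$ and $s\sin\theta$. The lens $B_s(x)\cap B_s(x')$ has area $s^2\ell(\theta)$ and is a proper part of the disc with diameter $zz'$. Hence $b\gs0$ implies $R<s\sin\theta$.

Since also $1<a$, the sectors of radius $1$ at $x,x'$ and of radius $R$ at $z,z'$ lie in the rhombus and do not overlap. We call the rest of the rhombus a \emph{neck}. Its area is
\[
s^2\sin2\theta-2\theta-R^2(\pi-2\theta).
\]
It is bounded by two arcs of particles, each of length $2\theta$, and two \emph{free arcs}, each of length $R(\pi-2\theta)$. Because $\theta<\pi/n$, the segment $zz'$ lies inside the common side of the Voronoi cells of $x$ and $x'$. So the necks lie in the fluid and have disjoint closures.

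There are $n/2$ necks in $\T$. Let $F'$, the union of the \emph{pores}, be $F$ with these removed. Removing one neck changes $J$ by
\[
-\big(s^2\sin2\theta-2\theta-R^2(\pi-2\theta)\big)-R\big(2R(\pi-2\theta)-4\theta\big)=s^2\ell(\theta)-\pi R^2=b .
\]
By \eqref{eq:hyp}, we have $J(F')=0$ and $J(F)=-nb/2\ls0$.

\textbf{Step 2. The boundary of a maximizer.}
A maximizer $E$ of $J$ exists by the direct method. Its structure is standard in planar domains \cite[Proposition 3.1]{LS}, and we recall why it is the same on $\T$. For $A\subset\T$, submodularity of the perimeter and the inequality $\per(B_1\setminus A)\gs2|B_1\setminus A|$ give $\per(A\setminus B_1)\ls\per(A)+2|A\cap B_1|$. Comparing $E$ with $A\setminus\overline{B_1}$, we find
\[
\per(E)\ls\per(A)+(2+1/R)\,|E\triangle A|\qquad\text{for all }A\subset\T .
\]
In two dimensions, a set with this property has a $C^1$ boundary \cite[Part III]{Mag}. By the first variation, each component of $\partial E\cap F$ is a circular arc of radius $R$, with $E$ on the side of its centre. The second variation gives $\int(\zeta')^2\gs R^{-2}\int\zeta^2$ for $\zeta$ compactly supported in the arc, so the length of the arc is at most $\pi R$.

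Lift such an arc to the plane. It has two distinct endpoints, and at each of them its circle is externally tangent to a particle, because $\partial E$ is $C^1$ and $E$ avoids the particles. The centres $x,x'$ of these particles are therefore distinct, and $|x-x'|\ls2s$. Now
\[
2s<\frac{2a}{\cos(\pi/n)}\ls4a\cos(\pi/n),
\]
and the right side is the second neighbour distance in $\Lambda$. So $x,x'$ are nearest neighbours, and the centre of the arc is $z$ or $z'$. By the bound on its length, the arc is one of the free arcs of Step 1.

\textbf{Step 3. Symmetry.}
Since $J(E\cup E')+J(E\cap E')\gs J(E)+J(E')$, a finite union of maximizers is a maximizer. We may thus assume that $E$ is invariant under the rotations of $\T$ by multiples of $2\pi/n$. These rotations permute the $n$ free arcs transitively, so $\partial E\cap F$ consists of none of them or of all. As $F$ is connected, $E$ is $\emptyset$ or $F$ in the first case. In the second case $1_E$ and $1_{F'}$ have the same gradient in $F$, so $E=F'$. In all cases $J(E)\ls0$.
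\end{proof}

\subsection{Disordered minimizers below the threshold}\label{sec:disorder}
In analogy with \eqref{eq:threshold}, define $\theta_\square\in(0,\pi/4)$ and $\phi_\square$ by
\begin{equation}\label{eq:square}
\ell(\theta_\square)+4\cos^2\theta_\square=\pi,\qquad
\phi_\square:=\frac{\sqrt\pi-\sqrt{\ell(\theta_\square)}}{\sqrt\pi+\sqrt{\ell(\theta_\square)}}\approx0.599 .
\end{equation}

\begin{thm}\label{thm:disorder}
Let $\Lambda$ be a triangular lattice with solid fraction $\phi<\phi_*$, or a square lattice with solid fraction $\phi<\phi_\square$. There is $\eps>0$ such that, for every choice of vectors $\xi_x$ with $|\xi_x|\ls\eps$, the array
\begin{equation}\label{eq:displaced}
X=\{x+\xi_x\mid x\in\Lambda\}
\end{equation}
satisfies $Y_c(X)=(1-\phi)/2=y(\phi)$.
\end{thm}

We prove this by constructing a shear stress that carries the particles. Set
\[
g(t):=\frac{(1-\phi)\,t}{2}\quad(0\ls t\ls1),\qquad g(t):=\frac{1-\phi t^2}{2t}\quad(t\gs1).
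\]
The radial field $\tau_0(z):=g(|z|)z/|z|$ has divergence $1_{B_1}-\phi$. The function $g$ attains its maximum $(1-\phi)/2$ at $t=1$ and decreases strictly afterwards.

\begin{definition}\label{def:balanced}
Let $\rho\gs1$. An array $X$ with solid fraction $\phi$ is \emph{$\rho$-balanced} if the discs $B_\rho(x)$, $x\in X$, are disjoint and there is $\tau\in L^\infty(\R^2;\R^2)$ with
\[
\div\tau=1_{\Omega_s}-\phi,\qquad\tau=\tau_0(\cdot-x)\text{ on each }B_\rho(x),\qquad|\tau|\ls g(\rho)\text{ elsewhere}.
\]
\end{definition}

\begin{lem}\label{lem:stress}
Let $\Lambda$ be as in Theorem \ref{thm:disorder}, let $\bar\phi$ be $\phi_*$ or $\phi_\square$ respectively, and put $r:=(\bar\phi/\phi)^{1/2}>1$. Then $\Lambda$ is $r$-balanced. For each $\rho\in[1,r)$ there is $\eps>0$ such that all the arrays \eqref{eq:displaced} with $|\xi_x|\ls\eps$ are $\rho$-balanced. The field $\tau$ can be taken periodic under any sublattice of $\Lambda$ that leaves the displacements invariant.
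\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:disorder}]
Apply Lemma \ref{lem:stress} with $\rho=1$, so that $|\tau|\ls(1-\phi)/2$ everywhere. For admissible $v$, mollification and integration by parts give
\[
\int_{\Omega_s}v=\int_{\R^2}(1_{\Omega_s}-\phi)\,v=\int_{\R^2}v\div\tau\ls\frac{1-\phi}2\,\TV(v).
\]
The opposite bound on $Y_c(X)$ is in Theorem \ref{thm:lower}.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:stress}}
\begin{proof}
\textbf{Step 1. The lattice.}
The lattice $\Lambda/r$ has solid fraction $\bar\phi$, and it satisfies the hypotheses of Lemma \ref{lem:torus} with $b=0$ and $R=R_0(\bar\phi)$. In the triangular case this is \eqref{eq:compare}. In the square case, put $\bar q=(\ell(\theta_\square)/\pi)^{1/2}$. By \eqref{eq:square}, $R=\bar q/(1-\bar q)=\bar qs$, so $b=0$. Moreover $4s^2\cos^2\theta_\square=\pi s^2-\pi R^2=\pi/\bar\phi$, so $a=s\cos\theta_\square$.

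Let $F_r:=(\R^2/\Lambda)\setminus\overline{B_r}$. Rescaling Lemma \ref{lem:torus}, and using $\phi\,rR_0(\bar\phi)=g(r)$, we obtain
\[
\phi\,\Big|\int_{F_r}u\Big|\ls g(r)\int_{F_r}|\nabla u|\qquad\text{for all }u\in C_c^\infty(F_r).
\]
The Hahn--Banach theorem provides $\tau\in L^\infty(F_r;\R^2)$ with $|\tau|\ls g(r)$ and $\div\tau=-\phi$. Such a field has a normal trace on $\partial B_r$, which is bounded by $\|\tau\|_\infty$ and satisfies the divergence theorem \cite{Anz}. In the direction pointing out of $B_r$, this trace has integral
\[
\phi|F_r|=\pi-\phi\pi r^2=2\pi r\,g(r).
\]
It is therefore equal to $g(r)$ almost everywhere, which is also the normal trace of $\tau_0$. Extending $\tau$ by $\tau_0$ in $B_r$, and lifting it to the plane, shows that $\Lambda$ is $r$-balanced.

\textbf{Step 2. Moving the particles.}
Fix $\rho<\rho_1<\rho_2<r$ and $\zeta\in C_c^\infty(B_r)$ with $\zeta=1$ on $B_{\rho_2}$. For a vector $\xi$, let $l_\xi$ be the linear function with $\nabla^\perp l_\xi=\xi$, and consider the time-one flow of $\nabla^\perp(\zeta l_\xi)$. It preserves area and is the identity outside $B_r$. If $|\xi|\ls\rho_2-\rho_1$, it is the translation by $\xi$ on $B_{\rho_1}$. Its derivative has norm at most $e^{K|\xi|}$, where $K$ depends only on $\zeta$.

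Using this map with $\xi=\xi_x$ in each disc $B_r(x)$, we get an area-preserving diffeomorphism $\Phi$ of the plane that carries the particles of $\Lambda$ onto those of $X$. Set $\tilde\tau:=(D\Phi\,\tau)\circ\Phi^{-1}$. For test functions $v$ we have $\int\tilde\tau\cdot\nabla v=\int\tau\cdot\nabla(v\circ\Phi)$. Hence $\div\tilde\tau=(\div\tau)\circ\Phi^{-1}$, which is the divergence required for $X$.

On $B_{\rho_1}(x+\xi_x)$, the field $\tilde\tau$ is the translate of $\tau_0$. Outside these discs, $|\tilde\tau|\ls e^{K\eps}g(\rho_1)$, and this is at most $g(\rho)$ for small $\eps$. So $X$ is $\rho$-balanced. The construction commutes with translations by $\Lambda$, which gives the statement on periodicity.
\end{proof}

\begin{rem}
Theorem \ref{thm:disorder} includes independent random displacements, and periodic arrays with $\Delta(X)>0$. Hence \eqref{eq:stability}, and the uniqueness in Theorem \ref{thm:crystal}, fail for every $\phi<\phi_*$. The limiting yield surfaces of the lattice also change at $\phi_*$. Below it, the optimal ratio is realized by a jump along the particle boundaries. Above it, it is realized by a jump along the boundaries of the pores, which rise through a rigid skeleton of particles and necks.
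\end{rem}

\begin{rem}
The upper bounds hold in every container for the array in question. For instance, a centred $k\times k$ grid in a square, like the one computed in \cite[Section 5.4]{IMS}, has $\eta_\Omega\ls2/k$. If $\phi<\phi_\square$, then by \eqref{eq:lower0} its critical yield number is at most $1+1/k$ times that of any arrangement of $k^2$ particles in the same square. Likewise, for each $\phi<\phi_{\max}$ the triangular lattice is asymptotically optimal in its containers $\Omega_L$, whose walls go around the particles. We do not claim that $y(\phi)$ is approached for every prescribed shape of wall, since at high solid fraction the pores along a flat wall may be larger than those in the interior.
\end{rem}

\begin{rem}
Let $h(X)$ be the Cheeger constant of the perforated plane, that is, the infimum of $\per(E)/|E|$ over bounded sets $E\subset\R^2\setminus\Omega_s$. The sets $\Omega_L\setminus\Omega_s$ and those of Proposition \ref{prop:pores} show that $h(X)\ls\phi/y(\phi)$. The first inequality in \eqref{eq:test} holds for any subset of the fluid, and gives $h(X)\gs\phi/Y_c(X)$. So the triangular lattice also maximizes the Cheeger constant at every solid fraction, and the maximum is $\phi/y(\phi)$.
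\end{rem}

\section{Flows below the critical yield number}\label{sec:flow}
We finally ask which arrays dissipate the least when the fluid is too weak to hold them. Let $X$ be a periodic array with solid fraction $\phi<\phi_*$, having $N$ particles in a period torus $\T$. On functions of zero mean, the periodic version of \eqref{eq:GY} coincides with
\[
G_Y(v):=\int_\T\Big(\frac12|\nabla v|^2+Y|\nabla v|+(\phi-1_{\Omega_s})\,v\Big),
\]
which is unchanged by adding constants to $v$. We minimize $G_Y$ over the functions in $H^1(\T)$ that are constant on each particle. The velocity $\omega_Y$ is the unique minimizer of zero mean. Differentiating $t\mapsto G_Y(t\omega_Y)$ at $t=1$ shows that the viscous dissipation per particle is
\begin{equation}\label{eq:diss}
\mathcal D(X,Y):=\frac1N\int_\T|\nabla\omega_Y|^2=-\frac2N\min G_Y .
\end{equation}
For $0<Y<(1-\phi)/2$, let $\rho>1$ solve $g(\rho)=Y$, and set
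\[
\mathcal D_0:=2\pi\int_1^\rho\big(g(t)-Y\big)^2\,t\dd t,\qquad
Y_*:=g\big(\sqrt{\phi_*/\phi}\,\big)=\frac{1-\phi_*}2\sqrt{\frac\phi{\phi_*}} .
\]

\begin{thm}\label{thm:flow}
Let $0<\phi<\phi_*$ and $0<Y<(1-\phi)/2$. Every periodic array with solid fraction $\phi$ satisfies $\mathcal D(X,Y)\gs\mathcal D_0$. Moreover:
\begin{enumerate}
\item If $Y>Y_*$, equality holds for $\Lambda_\phi$ and for all its sufficiently small periodic displacements.
\item If $Y=Y_*$, equality holds if and only if $X$ is congruent to $\Lambda_\phi$.
\item If $Y<Y_*$, equality never holds.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1. The inequality.}
Let $f(t):=\int_{\max(t,1)}^\infty(g-Y)^+$ and $u:=f(\dist(\cdot,X))$. The function $w:=\frac12(f')^2+Y|f'|+\phi f$ is positive on $[0,\rho)$ and zero beyond $\rho$. Summing over one period,
\begin{equation}\label{eq:overlap}
G_Y(u)=\sum_x\Big(\int_{V_x}w(|z-x|)\dd z-\pi f(1)\Big)\ls N\Big(\int_{B_\rho}w(|z|)\dd z-\pi f(1)\Big).
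\end{equation}
Equality holds only if the discs $B_\rho(x)$, $x\in X$, are disjoint. Using $\div\tau_0=1_{B_1}-\phi$ to integrate by parts, the last bracket becomes
\[
2\pi\int_1^\rho\Big(\frac12(g-Y)^2+Y(g-Y)-g\,(g-Y)\Big)\,t\dd t=-\frac12\mathcal D_0 .
\]
By \eqref{eq:diss}, this proves $\mathcal D(X,Y)\gs\mathcal D_0$.

\textbf{Step 2. Arrays that give equality.}
If $Y\gs Y_*$, then $\rho\ls(\phi_*/\phi)^{1/2}$, with strict inequality when $Y>Y_*$. By Lemma \ref{lem:stress}, the arrays listed in the first two cases are $\rho$-balanced with a periodic field $\tau$. For every competitor $v$,
\[
G_Y(v)=\int_{\T\setminus\Omega_s}\Big(\frac12|\nabla v|^2+Y|\nabla v|+\tau\cdot\nabla v\Big)
\gs-\frac12\int_{\T\setminus\Omega_s}\big((|\tau|-Y)^+\big)^2=-\frac N2\mathcal D_0 .
\]
Hence $\mathcal D(X,Y)=\mathcal D_0$.

\textbf{Step 3. Equality when $Y\ls Y_*$.}
Assume that $\mathcal D(X,Y)=\mathcal D_0$ and $Y\ls Y_*$. Then $u$ minimizes $G_Y$, and \eqref{eq:overlap} is an equality. So the points of $X/\rho$ have mutual distances at least $2$, and their solid fraction is $\psi:=\phi\rho^2\in[\phi_*,1)$.

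Let $\zeta$ be smooth and compactly supported in the open set $O:=\{\dist(\cdot,X)>\rho\}$, on which $u$ vanishes, and let $\bar\zeta$ be the sum of its translates by the periods. From $G_Y(u-t\bar\zeta)\gs G_Y(u)$ we get, as $t\searrow0$,
\[
\phi\int_{\R^2}\zeta\ls Y\int_\T|\nabla\bar\zeta|\ls Y\int_{\R^2}|\nabla\zeta| .
\]
By mollification, $\phi|E|\ls Y\per(E)$ for every compact $E\subset O$. After rescaling by $1/\rho$, this says that every compact set of positive area that avoids the closed particles of $X/\rho$ has
\[
\frac{\per(E)}{|E|}\gs\frac{\phi\rho}{g(\rho)}=\frac1{R_0(\psi)} .
\]
We apply Proposition \ref{prop:pores} to $X/\rho$ and $\Omega=B_L$, and let $L\to\infty$, to obtain
\[
\frac{R_1(\psi)}{R_0(\psi)}\ls1-c\,\Delta(X/\rho).
\]
By \eqref{eq:compare}, this forces $\psi=\phi_*$, that is $Y=Y_*$, and $\Delta(X/\rho)=0$. As in the proof of Theorem \ref{thm:crystal}, $X$ is then a triangular lattice.
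\end{proof}

\begin{rem}
In the cases of equality, $\omega_Y$ is $u$ minus its mean. The fluid is sheared only in the annuli $1<|z-x|<\rho$, the rest of it rises as a single plug, and all particles settle with the velocity
\[
2\int_1^\rho g(t)\big(g(t)-Y\big)\,t\dd t .
\]
Thus the cell model of \cite{Hap}, which is an approximation for Newtonian fluids, becomes exact for these arrays when $Y\gs Y_*$. Theorem \ref{thm:flow} does not identify the optimal array for $Y<Y_*$.
\end{rem}

\end{document}
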